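\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}[prop]{Lemma}
\newtheorem{thm}[prop]{Theorem}
\newenvironment{demo}{\par\noindent{\em Proof}.\ }{\hfill$\Box$\par\medskip}
\newenvironment{rmk}{\refstepcounter{prop}\medskip\par\noindent
\textbf{Remark \theprop\ }}{\medskip\par}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}

\title{Nearly Optimal Markov Advertising\\ without the Bellman Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
An elementary proof is given of Marinelli's theorem on nearly optimal
Markov strategies for the stochastic goodwill problem. The regularity
theory of fully nonlinear parabolic equations is replaced by an
application of It\^o's formula to a smoothed, randomly perturbed maximum
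of finitely many functions. The diffusion coefficient may degenerate and
may depend on the control. The strategy obtained is a Lipschitz function
of the current goodwill, so its closed-loop equation has a unique strong
solution.
\bigskip\par
\noindent{\it Key Words:} stochastic Nerlove-Arrow model, Markov
strategies, degenerate diffusions, policy switching.
\end{abstract}

\section{Introduction}
A firm advertises a product until a fixed launch date. It pays for the
campaign as it goes, and is rewarded according to the goodwill that the
product enjoys at launch. When goodwill evolves randomly, the firm could
base its effort on everything it has observed so far. We are concerned
with the fact that it does almost as well by looking only at the date and
at the current goodwill.

The deterministic model is due to Nerlove and Arrow \cite{NA}. For a
stochastic version, in which the noise depends on both goodwill and
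advertising and may vanish, the existence of nearly optimal Markov
strategies is Theorem~1 of Marinelli \cite{M}. His proof passes to smooth
nondegenerate problems and solves their Bellman equations by Krylov's
$C^{1,2}$ regularity theorem \cite{K87}. It then takes a maximizer of the
Hamiltonian and returns to the original problem by a stability theorem
from \cite{K80}. Most of the work lies in the regularity theorem. Moreover,
the stability theorem compares two systems under the same control
\emph{process}, so a further argument is needed to obtain a function of
the actual goodwill rather than of its approximation.

Several general methods come close to the result. Krylov
\cite[Ch.~5]{K80} constructs nearly optimal strategies from the Bellman
equation, and in \cite{K86}, \cite{K19} he studies strategies that are
Markov with respect to an adjoined process. Discrete dynamic programming
gives strategies that remember the state at the last point of a time grid
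(see \cite[Ch.~3]{K80} and S\^{\i}rbu \cite{S}). Mimicking theorems, such
as that of Brunick and Shreve \cite{BS}, give weak solutions and, in the
absence of convexity, relaxed controls. For diffusion coefficients that do
not depend on the control, nearly optimal Lipschitz policies are obtained
by Pradhan and Y\"uksel \cite{PY} and by Berry, Bonalli and Pfeiffer
\cite{BBP}, again through a Bellman equation.

Our proof starts from the classical reduction to a time grid and to
finitely many advertising rates. Within a period of the grid, we score
each rate by the payoff from keeping it until the period ends, and we use
the rate whose current score is highest. In discrete time this is the
policy switching of Chang, Givan and Chong \cite{CGC}. In continuous time
the rule has to be smoothed, which causes a loss whenever the best scores
are nearly tied. We therefore add small independent Brownian motions to
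the scores. The resulting It\^o term pays for the loss pointwise, and
fixing one good path of the added noise leaves a deterministic feedback.

The ingredients have their own history. Random perturbation of scores goes
back to Hannan \cite{H}. Randomizing a Markov strategy by an auxiliary
Wiener process, in order to cope with degeneracy, is a device of Krylov
\cite[Ch.~5]{K80}, \cite{K19}, who adds the noise to a state variable. Our
smoothed maximum is the one familiar from entropy regularization (see e.g.
Reisinger and Zhang \cite{RZ}). What we contribute is their combination in
inequality (\ref{eq:drift}) below.

Section \ref{sec:model} states the theorem and reduces it to a single
period. The single period is treated in section \ref{sec:switch}, and the
last section lists some questions left open.

\section{The goodwill model and nearly optimal strategies}
\label{sec:model}
Let $w$ be a real Brownian motion on a filtered probability space
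$(\Omega,\mathcal{F},(\mathcal{F}_t),\P)$ satisfying the usual conditions.
Under an advertising effort $u_t$, goodwill evolves according to
\begin{equation}
\label{eq:dyn}
dx_t=(u_t-\rho x_t)\,dt+\sigma(x_t,u_t)\,dw_t,
\qquad \sigma(x,u)=\sigma_0+\sigma_1|x|+\sigma_2u,
\end{equation}
where $\rho>0$ and $\sigma_0,\sigma_1,\sigma_2\geq0$. The effort takes
values in a nonempty closed convex set $U\subset[0,\infty)$. The cost
$h:U\to\R_+$ is bounded and Borel. The reward $\varphi:\R\to\R$ is lower
semicontinuous, with $|\varphi(x)|\leq K(1+|x|^m)$. We write
$\mathfrak{U}$ for the measurable adapted $U$-valued processes with
$\E\int_0^Tu_t^{m\vee2}\,dt<\infty$, which is no restriction if $U$ is
bounded. These conventions are compared with those of \cite{M} in
Remark~\ref{rmk:hyp}. For the initial condition $x_s=x$ and a discount
rate $c\geq0$, set
\[
v^u(s,x)=\E\Big[e^{-cT}\varphi(x_T)-\int_s^Te^{-ct}h(u_t)\,dt\Big],
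\qquad v(s,x)=\sup_{u\in\mathfrak{U}}v^u(s,x).
\]
We also need the payoff over a period $I=[r,r']\subset[0,T]$, with an
$\mathcal{F}_r$-measurable initial state $x_r=\xi$ and a final reward $g$:
\[
J_I(\xi,u;g)=\E\Big[g(x_{r'})-\int_r^{r'}e^{-ct}h(u_t)\,dt\Big].
\]

By a \emph{feedback} we mean a bounded Borel function $\alpha(t,x)$ with
values in $U$ that is Lipschitz in $x$, uniformly in $t$. Equation
(\ref{eq:dyn}) with $u_t=\alpha(t,x_t)$ then has a unique strong solution,
and $u$ is a Markov strategy in $\mathfrak{U}$. We denote its payoffs by
$v^\alpha$ and $J_I(\xi,\alpha;g)$.

Recall the usual consequences of the Burkholder and Gronwall inequalities
(see e.g. \cite[\S2.5]{K80}). If $x$ and $\tilde x$ solve (\ref{eq:dyn})
on $I$ with data $(\xi,u)$ and $(\tilde\xi,\tilde u)$, then for $p\geq2$
\begin{equation}
\label{eq:mom}
\begin{aligned}
\E\sup_{t\in I}|x_t|^p
&\leq C_p\,\E\Big[1+|\xi|^p+\int_Iu_t^p\,dt\Big],\\
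\E\sup_{t\in I}|x_t-\tilde x_t|^p
&\leq C_p\,\E\Big[|\xi-\tilde\xi|^p+\int_I|u_t-\tilde u_t|^p\,dt\Big].
\end{aligned}
\end{equation}

\begin{thm}
\label{thm:main}
Let $s\in[0,T]$ and $x\in\R$. Then $v(s,x)=\sup_\alpha v^\alpha(s,x)$,
where $\alpha$ ranges over feedbacks. In particular, if $v(s,x)$ is
finite, as it always is for bounded $U$, then each $\eps>0$ admits a
Markov strategy $u^\eps\in\mathfrak{U}$ with
$v(s,x)\leq v^{u^\eps}(s,x)+\eps$.
\end{thm}
\begin{demo}
Assume $s<T$, the other case being trivial, and fix $u\in\mathfrak{U}$. We
must show that $\sup_\alpha v^\alpha(s,x)\geq v^u(s,x)$. There are three
steps: we simplify $\varphi$ and $u$, bound $v^u$ by a finite recursion,
and nearly attain that bound with a feedback.
\smallskip\par\noindent
\textsc{Step 1:}
By lower semicontinuity, there are continuous functions
$\varphi_j\geq-K(1+|x|^m)$ increasing to $\varphi$. Replacing $\varphi$ by
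$\varphi_j$ increases no $v^\alpha$, and changes $v^u$ by an amount that
tends to zero. So we may assume that $\varphi$ is continuous. By
(\ref{eq:mom}) and uniform integrability, $v^{u^j}(s,x)\to v^u(s,x)$
whenever
\begin{equation}
\label{eq:conv}
\E\int_s^T\big(|u^j_t-u_t|^{m\vee2}+|h(u^j_t)-h(u_t)|\big)\,dt\to0.
\end{equation}

Split $U\cap[0,j]$ into finitely many Borel sets on each of which both $a$
and $h(a)$ vary by at most $1/j$, and choose a point in each set. Let
$u^j_t$ be the point chosen in the set containing $u_t$, or $\min U$ if
$u_t>j$. Dominated convergence gives (\ref{eq:conv}). So we may assume
that $u$ takes values in a finite set $A\subset U$.

Such a $u$ is a limit in $L^2(dt\otimes\P)$ of adapted step processes
\cite[Lemma~3.2.4]{KS}. Rounding them to a nearest point of $A$ at most
doubles the error, and for $A$-valued processes convergence in $L^2$
implies (\ref{eq:conv}). So we may also assume that there is a partition
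$s=t_0<\dots<t_N=T$ such that $u_t=u_{t_k}$ on $[t_k,t_{k+1})$.
\smallskip\par\noindent
\textsc{Step 2:}
Write $J_k$ for $J_{[t_k,t_{k+1}]}$, regard each $a\in A$ as a constant
control, and define
\[
g_N=e^{-cT}\varphi,\qquad g_k(y)=\max_{a\in A}J_k(y,a;g_{k+1}),
\quad y\in\R.
\]
By (\ref{eq:mom}) and backward induction, each $g_k$ is continuous and of
polynomial growth. Let $x_t$ be the state under $u$. The Markov property
for constant controls, applied on each event $\{u_{t_k}=a\}$, gives
$J_k(x_{t_k},u;g_{k+1})\leq\E g_k(x_{t_k})$. Summing over $k$, we get
$v^u(s,x)\leq g_0(x)$.
\smallskip\par\noindent
\textsc{Step 3:}
Let $\eps>0$ and $\xi_0=x$. Suppose that $\xi_k$ is
$\mathcal{F}_{t_k}$-measurable and has moments of all orders.
Proposition~\ref{prop:switch}, proved in the next section, provides a
feedback $\alpha_k$ with
\[
J_k(\xi_k,\alpha_k;g_{k+1})\geq\E g_k(\xi_k)-\eps/N.
\]
Let $\xi_{k+1}$ be the resulting state at time $t_{k+1}$. By
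(\ref{eq:mom}) it again has moments of all orders. Let $\alpha$ be the
feedback that equals $\alpha_k$ in the $k$-th period. Summing over $k$, we
get $v^\alpha(s,x)\geq g_0(x)-\eps\geq v^u(s,x)-\eps$.
\end{demo}

\begin{rmk}
\label{rmk:hyp}
Theorem~1 of \cite{M} is the last assertion above, written with
$\frac43\eps$ in place of $\eps$. The only conditions on $h$ and $\varphi$
displayed there are the two bounds. However, the proof uses locally
uniform convergence of smooth functions to $\varphi$ and to $h$, and
bounded approximating coefficients. It thus presupposes that $\varphi$ and
$h$ are continuous and that $U$ is bounded, and we read the theorem
accordingly. Our assumptions are weaker on all three counts. We make no
claim for rewards that are not lower semicontinuous. For unbounded $U$,
finiteness of $v$ has to be assumed: if $U=[0,\infty)$, $h=0$,
$\varphi(x)=x$ and $s<T$, then $v=\infty$ while every $v^u$ is finite.
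\end{rmk}

\section{Switching among constant advertising rates}
\label{sec:switch}
Fix a period $I=[r,r']$ and write $J=J_I$. For $a\in U$ and
$\psi\in C^{1,2}(I\times\R)$, put
\[
R^a\psi=\psi_t+(a-\rho x)\psi_x+\tfrac12\sigma(x,a)^2\psi_{xx}-e^{-ct}h(a).
\]
This is the drift of $\psi(t,x_t)$, net of running costs, when the rate
$a$ is in use.

We first need a smooth score for each rate. The only tool is Kolmogorov's
backward equation for an uncontrolled, possibly degenerate diffusion, in
the following form (see e.g. Friedman \cite[Ch.~5, \S\S5--6]{F}). Let
$\beta$ and $\gamma$ be smooth, with bounded derivatives of every positive
order, and let
\[
dY^x_t=\beta(Y^x_t)\,dt+\gamma(Y^x_t)\,dw_t,\qquad Y^x_0=x.
\]
If $g\in C_0^\infty(\R)$, then $\psi(t,x)=\E g(Y^x_{r'-t})$ belongs to
$C^{1,2}(I\times\R)$ and solves
$\psi_t+\beta\psi_x+\frac12\gamma^2\psi_{xx}=0$. The derivatives $\psi_x$
and $\psi_{xx}$ are bounded, and are computed by differentiating under the
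expectation and in the equation for $Y^x$. The next lemma accommodates the
corner of $|x|$ in (\ref{eq:dyn}).

\begin{lemma}
\label{lem:score}
Let $a\in U$, $g\in C_0^\infty(\R)$ and $\delta>0$. There is
$\psi\in C^{1,2}(I\times\R)$, with $\psi$ and $\psi_x$ bounded, such that
$\psi(r',\cdot)=g$, $|R^a\psi|\leq\delta$, and $R^b\psi$ is bounded
uniformly for $b$ in bounded subsets of $U$.
\end{lemma}
\begin{demo}
We may take $h=0$, since the general case follows by subtracting
$h(a)\int_t^{r'}e^{-c\tau}d\tau$ from $\psi$. Put
$\kappa=\sigma_0+\sigma_2a$. For $\theta\in(0,1]$, define $\psi$ as above,
with
\[
\beta(x)=a-\rho x,\qquad
\gamma(x)=\begin{cases}
\sigma_1x&\text{if }\kappa=0,\\
\kappa+\sigma_1\sqrt{x^2+\theta^2}&\text{if }\kappa>0.
\end{cases}
\]
The derivative $\partial_xY^x_t$ is $e^{-\rho t}$ times a positive
exponential martingale of mean one, so $|\psi_x|\leq\sup|g'|$. It\^o's
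formula gives $|\psi_t|\leq\sup|\beta g'+\frac12\gamma^2g''|$, which is
bounded in $\theta$ because $g$ has compact support. The backward equation
therefore yields
\begin{equation}
\label{eq:second}
\gamma(x)^2|\psi_{xx}(t,x)|\leq C(1+|x|),
\end{equation}
with $C$ independent of $\theta$.

If $\kappa=0$, then $\gamma^2=\sigma(\cdot,a)^2$ and $R^a\psi=0$. If
$\kappa>0$, then $0\leq\gamma^2-\sigma(\cdot,a)^2\leq2\sigma_1\theta\gamma$,
hence
\[
|R^a\psi|\leq\sigma_1\theta\gamma|\psi_{xx}|
\leq C\theta\,\frac{\sigma_1(1+|x|)}{\kappa+\sigma_1|x|}
\leq C\theta\Big(\frac{\sigma_1}{\kappa}+1\Big)\leq\delta
\]
for small $\theta$. Finally,
\[
R^b\psi-R^a\psi
=(b-a)\Big(\psi_x+\sigma_2\,\sigma\big(x,\tfrac{a+b}2\big)\psi_{xx}\Big).
\]
Here $\psi_x$ and $\psi_{xx}$ are bounded. So is $\sigma_1|x|\psi_{xx}$,
as one sees for $|x|\geq1$ from (\ref{eq:second}) and
$|\gamma(x)|\geq\sigma_1|x|$. This gives the last assertion.
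\end{demo}

We can now show that a single feedback does nearly as well as observing
the initial state and then keeping the best of finitely many rates.

\begin{prop}
\label{prop:switch}
Let $a_1,\dots,a_n\in U$, let $g$ be continuous and of polynomial growth,
and put $G(x)=\max_iJ(x,a_i;g)$. Let $\xi$ be $\mathcal{F}_r$-measurable,
with moments of all orders. For every $\eps>0$ there is a feedback
$\alpha$ such that
\[
J(\xi,\alpha;g)\geq\E G(\xi)-\eps.
\]
\end{prop}
\begin{demo}
We first define a family of feedbacks indexed by a Brownian path, then
estimate their average payoff, and finally select one of them. All of them
take values in the compact interval $V=[\min_ia_i,\max_ia_i]\subset U$.
\smallskip\par\noindent
\textsc{Step 1:}
Approximate $g$ locally uniformly by functions $g^j\in C_0^\infty(\R)$
with a common polynomial bound. By (\ref{eq:mom}),
$\E|g^j-g|(x_{r'})\to0$ uniformly over $V$-valued controls started from
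$\xi$. Both sides of the desired inequality thus converge, uniformly over
$V$-valued feedbacks, and we may assume $g\in C_0^\infty(\R)$.

Let $\delta=\eps/(2T+1+\sqrt{nT})$. Let $\psi^i$ be the function given by
Lemma~\ref{lem:score} for $a_i$, and write $\psi=(\psi^1,\dots,\psi^n)$.
It\^o's formula gives $J(x,a_i;g)\leq\psi^i(r,x)+\delta T$, so
\begin{equation}
\label{eq:start}
G(x)\leq\max_i\psi^i(r,x)+\delta T.
\end{equation}
Choose $M>0$ such that $|R^b\psi^i|\leq M$ for all $b\in V$ and all $i$.

To a probability vector $q=(q_1,\dots,q_n)$ we assign the rate
\[
\pi(q)=a_1+\sum_i(a_i-a_1)\min\{1,(6q_i-3)^+\}.
\]
The map $\pi$ is Lipschitz. Since at most one $q_i$ exceeds $1/2$, we have
$\pi(q)\in V$, and $\pi(q)=a_i$ whenever $q_i\geq2/3$. Considering the
cases $q_i\geq2/3$ and $q_i<2/3$ separately, we find
\begin{equation}
\label{eq:loss}
R^{\pi(q)}\psi^i\geq-\delta-3M(1-q_i),\qquad i=1,\dots,n.
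\end{equation}

Take $\lambda$ so large that $\lambda\delta^2\geq6M$ and
$\lambda\delta\geq\log n$, and set
\[
F(z)=\frac1\lambda\log\sum_{i=1}^ne^{\lambda z_i},\qquad z\in\R^n.
\]
This function is convex and has bounded second derivatives. Its gradient
$q=\nabla F(z)$ is a probability vector, and
\begin{equation}
\label{eq:F}
\max_iz_i\leq F(z)\leq\max_iz_i+\delta,\qquad
\Delta F(z)=\lambda\sum_iq_i(1-q_i).
\end{equation}
On a separate probability space $(\Omega',\mathcal{F}',\P')$, let
$(B_t)_{t\in I}$ be an $n$-dimensional Brownian motion with $B_r=0$. Since
$\psi_x$ is bounded, each $\omega'\in\Omega'$ defines a feedback
\[
\alpha^{\omega'}(t,x)
=\pi\Big(\nabla F\big(\psi(t,x)+\delta B_t(\omega')\big)\Big),
\]
whose Lipschitz constant does not depend on $\omega'$.
\smallskip\par\noindent
\textsc{Step 2:}
On $\Omega\times\Omega'$, where $w$ and $B$ are independent, solve
(\ref{eq:dyn}) with $x_r=\xi$ and $u_t=\alpha^{\omega'}(t,x_t)$. Put
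$Z_t=\psi(t,x_t)+\delta B_t$ and $q=\nabla F(Z_t)$, so that $u_t=\pi(q)$.
By It\^o's formula and $\sum_iq_i=1$, the process
$F(Z_t)-\int_r^te^{-c\tau}h(u_\tau)\,d\tau$ has drift
\[
D_t=\sum_iq_iR^{u_t}\psi^i
+\frac12\sigma(x_t,u_t)^2\sum_{i,j}\partial_{ij}F(Z_t)\,\psi^i_x\psi^j_x
+\frac{\delta^2}2\Delta F(Z_t).
\]
The middle term is nonnegative by convexity. Hence (\ref{eq:loss}) and
(\ref{eq:F}) give
\begin{equation}
\label{eq:drift}
D_t\geq-\delta+\Big(\frac{\lambda\delta^2}2-3M\Big)\sum_iq_i(1-q_i)
\geq-\delta.
\end{equation}
The stochastic integrals have mean zero, by (\ref{eq:mom}) and the
boundedness of $\nabla F$ and $\psi_x$. At the endpoints, (\ref{eq:start})
and (\ref{eq:F}) give
\[
F(Z_r)\geq G(\xi)-\delta T,\qquad
F(Z_{r'})\leq g(x_{r'})+\delta|B_{r'}|+\delta.
\]
Let $\overline\E$ denote expectation on the product space. Since
$\overline\E|B_{r'}|\leq\sqrt{nT}$, the choice of $\delta$ yields
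\begin{equation}
\label{eq:avg}
\overline\E\Big[g(x_{r'})-\int_r^{r'}e^{-ct}h(u_t)\,dt\Big]
\geq\E G(\xi)-\eps.
\end{equation}
\par\noindent
\textsc{Step 3:}
The process $\sigma(x_t,u_t)$ is continuous. Along a suitable sequence of
partitions, its Riemann sums against $w$ therefore converge to its It\^o
integral uniformly on $I$, almost surely on the product space. By Fubini's
theorem, for $\P'$-almost every $\omega'$ the same convergence holds
$\P$-almost surely on the section at $\omega'$. Thus $x(\cdot,\omega')$ is
the solution on $\Omega$ of the closed-loop equation for
$\alpha^{\omega'}$, and the left side of (\ref{eq:avg}) equals
\[
\int_{\Omega'}J(\xi,\alpha^{\omega'};g)\,\P'(d\omega').
\]
For some $\omega'$ the integrand is at least as large as its mean, and
$\alpha=\alpha^{\omega'}$ is the required feedback.
\end{demo}

This completes the proof of Theorem~\ref{thm:main}. The selected path of
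$B$ is a fixed continuous function of time, so the firm needs no
randomization and no enlargement of the probability space.

\section{Further problems}
The feedback above depends on the initial point $(s,x)$, and the path of
$B$ is chosen by averaging. It would be useful to have an explicit choice
of this path, together with a bound on the Lipschitz constant of the
feedback in terms of $\eps$.

The proof of Proposition~\ref{prop:switch} uses the form of the dynamics
only through the Lipschitz continuity of the coefficients and
Lemma~\ref{lem:score}. One may therefore try the same construction for
several products with interacting goodwill levels, or for dynamics with
jumps.

\begin{thebibliography}{99}

\bibitem{BBP}
J.~Berry, R.~Bonalli, and L.~Pfeiffer.
\newblock Lipschitz continuous near-optimal Markov policies in risk-averse
stochastic control.
\newblock \texttt{arXiv:2612.14620}, 2026.

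\bibitem{BS}
G.~Brunick and S.~Shreve.
\newblock Mimicking an It\^o process by a solution of a stochastic
differential equation.
\newblock {\em Ann. Appl. Probab.}, 23(4):1584--1628, 2013.

\bibitem{CGC}
H.~S. Chang, R.~Givan, and E.~K.~P. Chong.
\newblock Parallel rollout for online solution of partially observable
Markov decision processes.
\newblock {\em Discrete Event Dyn. Syst.}, 14(3):309--341, 2004.

\bibitem{F}
A.~Friedman.
\newblock {\em Stochastic differential equations and applications}, Vol.~1.
\newblock Academic Press, New York, 1975.

\bibitem{H}
J.~Hannan.
\newblock Approximation to Bayes risk in repeated play.
\newblock In {\em Contributions to the theory of games}, Vol.~3, pages
97--139. Princeton UP, 1957.

\bibitem{KS}
I.~Karatzas and S.~E. Shreve.
\newblock {\em Brownian motion and stochastic calculus}.
\newblock Second edition, Springer-Verlag, New York, 1991.

\bibitem{K80}
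N.~V. Krylov.
\newblock {\em Controlled diffusion processes}.
\newblock Springer-Verlag, New York, 1980.

\bibitem{K87}
N.~V. Krylov.
\newblock {\em Nonlinear elliptic and parabolic equations of the second
order}.
\newblock Reidel, Dordrecht, 1987.

\bibitem{K86}
N.~V. Krylov.
\newblock The sufficiency of the adjointed Markov policies for the
controlled diffusion processes.
\newblock {\em Theory Probab. Appl.}, 31(2):304--309, 1987.

\bibitem{K19}
N.~V. Krylov.
\newblock On the adjoint Markov policies in stochastic differential games.
\newblock \texttt{arXiv:1903.10072}, 2019.

\bibitem{M}
C.~Marinelli.
\newblock The stochastic goodwill problem.
\newblock \texttt{arXiv:math/0310316}, 2003; version of August 10, 2005.

\bibitem{NA}
M.~Nerlove and K.~J. Arrow.
\newblock Optimal advertising policy under dynamic conditions.
\newblock {\em Economica}, 29:129--142, 1962.

\bibitem{PY}
S.~Pradhan and S.~Y\"uksel.
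\newblock Near optimality of Lipschitz and smooth policies in controlled
diffusions.
\newblock \texttt{arXiv:2405.16223}, 2024.

\bibitem{RZ}
C.~Reisinger and Y.~Zhang.
\newblock Regularity and stability of feedback relaxed controls.
\newblock \texttt{arXiv:2001.03148}, 2020.

\bibitem{S}
M.~S\^{\i}rbu.
\newblock Asymptotic Perron's method and simple Markov strategies in
stochastic games and control.
\newblock \texttt{arXiv:1402.7030}, 2014.

\end{thebibliography}
\end{document}
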